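\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\fix}{Fix}
\newcommand{\HH}{\mathcal H}

\begin{document}

\title{\textbf{Short Proofs of Convergence Rates for Perturbed Infinite Products and Dynamic String Averaging Projection Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bargetz, Reich and Zalas proved that an infinite product of nonexpansive operators keeps its rate of weak or strong convergence under summable errors, up to twice the tail of the error series. We derive their theorem, including its convergence assertions, from one inequality that holds at any weak cluster point of the perturbed trajectory. We also give a short proof of their second theorem, on the weak, strong and linear convergence of dynamic string averaging projection methods. There a single convex function replaces the calculus of strongly quasi-nonexpansive operators. The hypotheses are unchanged, the constants are at least as good, and only textbook facts about Hilbert space are used.
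\end{abstract}

\section{Introduction}

Let $T_0,T_1,\ldots$ be nonexpansive (that is, $1$-Lipschitz) operators on a real Hilbert space $\HH$, and suppose that a common fixed point is sought by the iteration $x^{k+1}:=T_kx^k$. Computational errors, or the deliberate steering used in superiorization, produce instead an \emph{inexact trajectory}:
\begin{equation}\label{eq:inexact}
 \|x^{k+1}-T_kx^k\|\le e_k\quad(k\ge0),\qquad\text{where}\quad\sum_{k=0}^\infty e_k<\infty.
\end{equation}
We compare it with the exact trajectories that branch off from it, and write
\begin{equation}\label{eq:restart}
 x_i^i:=x^i,\qquad x_i^{k+1}:=T_k\cdots T_ix^i\quad(k\ge i),\qquad E_i:=\sum_{j=i}^\infty e_j.
\end{equation}

Butnariu, Reich and Zaslavski \cite[Theorems 3.2 and 5.2]{BuRZ} showed that weak and strong convergence pass from exact to inexact trajectories. Their result is still the standard tool; see, for instance, \cite[Theorem 2.31]{BaC}. The main theorem of Bargetz, Reich and Zalas \cite[Theorem 11]{BRZ} makes it quantitative. It says that if $x_i^k\to x_i^\infty$ for each $i$, then $\{x^k\}$ has a limit $x^\infty$ and
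\begin{equation}
 \|x^k-x^\infty\|\le\|x_i^k-x_i^\infty\|+2E_i,
\end{equation}
and that the analogous statement holds for weak convergence. The full statement is Theorem~\ref{th:main} below.

The proof in \cite{BRZ} takes the existence of the weak limit from \cite{BuRZ}, estimates against a test vector, and returns to the norm by duality. The shortest proofs of the existence of the limit that we know come from the theory of almost-orbits \cite{MK,Pa}, and each rests on a Cauchy argument. Alvarez and Peypouquet \cite[Proposition 9]{AP} compare the exact trajectories in pairs, deduce that their limits form a Cauchy net, and finish with a three-term decomposition. Alternatively, one shows that the inexact trajectory is itself strongly or weakly Cauchy and uses completeness in that topology; see \cite[Theorem 70]{PS} and \cite[Section 4]{AP}.

Our proof has no separate existence step. We let $x^\infty$ be \emph{any} weak cluster point of $\{x^k\}$ and obtain
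\begin{equation}
 \|(x^k-x^\infty)-(x_i^k-x_i^\infty)\|\le2E_i
\end{equation}
before knowing that $\{x^k\}$ converges. Both rate estimates and both convergence statements are read off from this inequality. The restarted trajectories, the bound $\|x^k-x_i^k\|\le E_i$ and the decomposition all belong to the works just cited. What we remove is the Cauchy argument, for which the choice of a subsequence is substituted, and the passage through duality.

The principal application in \cite{BRZ}, and its longest proof, concerns \emph{string averaging projection methods}. These are due to Censor, Elfving and Herman \cite{CEH}; for dynamic versions see \cite{CZ,RZ}. In \cite[Theorem 9]{BRZ}, weak and strong convergence are quoted from \cite{RZ}, and linear convergence is proved in two stages. First the squared steps are summed along the strings of one operator. Then they are summed again over consecutive iterations. Both stages use results on products and convex combinations of strongly quasi-nonexpansive operators. The later treatments \cite{CRZ,BKRZ}, which cover more general operators, use the same calculus. We replace both stages by the observation that, for a feasible point $z$ and $\lambda\ge0$, a projection raises the function
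\begin{equation}
 y\mapsto\|y-z\|^2+2\lambda\|y-x^k\|
\end{equation}
by at most $\lambda^2$. The function is convex, so this bound survives averaging as well as composition. We have not found this argument in the literature.

Section~\ref{sec:prelim} lists the facts we use. Section~\ref{sec:SA} treats exact string averaging. Section~\ref{sec:pert}, which does not depend on Section~\ref{sec:SA}, proves the main theorem. Section~\ref{sec:SA2} puts the two together. Results of \cite{BRZ} are numbered as in its arXiv version, and none of them is used in our proofs.

\section{Preliminaries}\label{sec:prelim}

The symbols $\rightharpoonup$ and $\to$ stand for weak and norm convergence, and $B(z,r)$ is a closed ball. For a nonempty, closed and convex set $D\subseteq\HH$, let $P_D$ be the metric projection and $d(x,D):=\|x-P_Dx\|$. We take three standard facts for granted; see \cite{BC}.
\begin{enumerate}[(F1)]
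\item Every bounded sequence in $\HH$ has a weakly convergent subsequence.
\item Closed and convex sets, and closed balls in particular, are weakly closed.
\item $P_D$ is nonexpansive, and $\|P_Dy-z\|^2\le\|y-z\|^2-\|P_Dy-y\|^2$ for all $y\in\HH$ and $z\in D$.
\end{enumerate}

Let $C$ be nonempty, closed and convex. Suppose that $\{x^k\}$ is \emph{Fej\'er monotone} with respect to $C$, meaning that $\|x^k-z\|$ is nonincreasing for each $z\in C$. Then the ball $B(P_Cx^k,d(x^k,C))$ contains $x^l$ for all $l\ge k$. If the sequence has a weak limit $x^\infty$, then by (F2) this ball contains $x^\infty$ too, and so
\begin{equation}\label{eq:ball}
 \|x^k-x^\infty\|\le2d(x^k,C).
\end{equation}

\begin{definition}
Let $C_i\subseteq\HH$, $i\in I:=\{1,\ldots,M\}$, be closed and convex, with $C:=\bigcap_{i\in I}C_i\ne\emptyset$. The family $\{C_i\}$ is
\begin{enumerate}[(i)]
\item \emph{regular over} $S\subseteq\HH$ if $d(x^k,C)\to0$ whenever $x^k\in S$ and $\max_id(x^k,C_i)\to0$;
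\item \emph{$\kappa$-linearly regular over} $S$, where $\kappa\ge1$, if $d(x,C)\le\kappa\max_id(x,C_i)$ for all $x\in S$.
\end{enumerate}
The adverb \emph{boundedly} means that the property holds over each bounded $S$, with $\kappa$ depending on $S$.
\end{definition}

\section{String averaging projection methods}\label{sec:SA}

Let $C_i$, $i\in I$, and $C\neq\emptyset$ be as in the definition above. A \emph{string} is a finite list $J=(j_1,\ldots,j_p)$ of indices from $I$, and $Q_J:=P_{C_{j_p}}\cdots P_{C_{j_1}}$. The \emph{dynamic string averaging projection method} uses the operators
\begin{equation}\label{eq:SA}
 T_k:=\sum_{n=1}^{N_k}\omega_n^k\,Q_{J_n^k},\qquad\text{where}\quad\sum_{n=1}^{N_k}\omega_n^k=1.
\end{equation}
As in \cite{BRZ}, we assume that there are $\omega>0$ and integers $m,s\ge1$ with the following property.
\begin{itemize}
\item[(A)] Every weight is at least $\omega$, every string has length at most $m$, and for every $k$, each $i\in I$ occurs in a string of one of the operators $T_k,\ldots,T_{k+s-1}$.
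\end{itemize}
Each $T_k$ is nonexpansive and fixes the points of $C$. Exact trajectories are therefore Fej\'er monotone with respect to $C$.

\begin{lemma}\label{lem:decrease}
Let $x^{k+1}=T_kx^k$, where the operators \eqref{eq:SA} satisfy \textup{(A)}. Then for all $k\ge0$, $z\in C$ and $i\in I$,
\begin{equation}\label{eq:decrease}
 \|x^{k+s}-z\|^2\le\|x^k-z\|^2-\frac{\omega}{ms}\,d(x^k,C_i)^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda:=d(x^k,C_i)/(ms)$ and $f(y):=\|y-z\|^2+2\lambda\|y-x^k\|$. For $y\in\HH$, $j\in I$ and $t:=\|P_{C_j}y-y\|$, (F3) and the triangle inequality give
\begin{equation}\label{eq:step}
 f(P_{C_j}y)\le f(y)-t^2+2\lambda t\le f(y)+\lambda^2.
\end{equation}
Since $f$ is convex, it follows that $f(T_ly)\le f(y)+m\lambda^2$ for every $l$.

Choose $l\in\{k,\ldots,k+s-1\}$ and a string $J$ of $T_l$ that contains $i$. The computation of $Q_Jx^l$ passes through a point $u\in C_i$, and $\|u-x^k\|\ge d(x^k,C_i)=ms\lambda$. This point is reached from $x^k$ by at most $s-1$ iterations followed by at most $m$ projections. Hence
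\begin{equation}
 \|u-z\|^2+2ms\lambda^2\le f(u)\le f(x^k)+ms\lambda^2=\|x^k-z\|^2+ms\lambda^2.
\end{equation}
No projection increases the distance to $z$. Thus $\|Q_Jx^l-z\|^2\le\|x^k-z\|^2-ms\lambda^2$, while $\|Q_{J'}x^l-z\|^2\le\|x^k-z\|^2$ for the other strings $J'$ of $T_l$. Since $J$ has weight at least $\omega$ and $\|\cdot\|^2$ is convex,
\[
 \|x^{k+s}-z\|^2\le\|x^{l+1}-z\|^2\le\|x^k-z\|^2-\omega ms\lambda^2.\qedhere
\]
\end{proof}

The bound $2\lambda t-t^2\le\lambda^2$ in \eqref{eq:step} does the job of the two Cauchy--Schwarz estimates in \cite{BRZ}. All three kinds of convergence now follow from the lemma by classical arguments for Fej\'er monotone sequences (see \cite{Op} and \cite[Theorem 2.16]{BB}), which we give in full.

\begin{theorem}\label{th:SA}
Let $\{x^k\}$ be as in Lemma~\ref{lem:decrease}, and put $r:=d(x^0,C)$ and $B:=B(P_Cx^0,r)$.
\begin{enumerate}[(i)]
\item There is $x^\infty\in C\cap B$ with $x^k\rightharpoonup x^\infty$.
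\item If $\{C_i\}$ is regular over $B$, then $x^k\to x^\infty$.
\item Let $\{C_i\}$ be $\kappa$-linearly regular over $B$, and let $q\in(0,1)$ satisfy
\begin{equation}\label{eq:q}
 q^{2s}\ge1-\frac{\omega}{ms\kappa^2}.
\end{equation}
Then for all $k\ge0$,
\begin{equation}\label{eq:linear}
 \frac1{2\kappa}\|x^k-x^\infty\|\le\max_{i\in I}d(x^k,C_i)\le\|x^k-x^\infty\|\le2r\,q^{k-s+1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sequence lies in $B$, and $\|x^k-z\|$ converges for each $z\in C$. So \eqref{eq:decrease} gives $\|x^k-P_{C_i}x^k\|\to0$ for each $i$. By (F1) and (F2), weak cluster points exist and all of them lie in $C\cap B$. If $z$ and $z'$ are two of them, then
\[
 2\langle x^k,z-z'\rangle=\|x^k-z'\|^2-\|x^k-z\|^2+\|z\|^2-\|z'\|^2
\]
converges. Hence $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$.

(ii) We have just seen that $\max_id(x^k,C_i)\to0$. Thus $d(x^k,C)\to0$, and \eqref{eq:ball} applies.

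(iii) In \eqref{eq:decrease}, take $z=P_Cx^k$ and an index $i$ with $d(x^k,C_i)\ge d(x^k,C)/\kappa$. This gives $d(x^{k+s},C)\le q^sd(x^k,C)$. As $d(x^k,C)\le r$ for all $k$, we get
\[
 d(x^k,C)\le r\,q^{s\lfloor k/s\rfloor}\le r\,q^{k-s+1}.
\]
The last inequality in \eqref{eq:linear} now follows from \eqref{eq:ball}. The first follows from \eqref{eq:ball} and linear regularity, and the second from $x^\infty\in C$.
\end{proof}

\begin{remark}
The choice $q^{2s}=1-\omega/(2ms\kappa^2)$ gives \cite[Theorem 9]{BRZ} with its exact constants. (The radius printed there as $d(P_Cx^0,C)$ should read $d(x^0,C)$.) Condition \eqref{eq:q} also allows the factor $2$ in the denominator to be dropped. For $M\ge2$, the cyclic method $T_k=P_{C_M}\cdots P_{C_1}$ and the simultaneous method $T_k=\frac1M\sum_iP_{C_i}$ both get $q=\sqrt{1-1/(M\kappa^2)}$. This is the rate of \cite{KRZ}, the best one listed in \cite[Table 1]{BRZ}. The estimate of \cite{BRZ} was already improved in \cite{BKRZ}, so we claim novelty only for the proof.
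\end{remark}

\section{Perturbation resilience and superiorization}\label{sec:pert}

We now turn to arbitrary nonexpansive operators and keep the notation \eqref{eq:restart}. Statements (i) and (ii) below, with $k+1$ in place of $k$, make up \cite[Theorem 11]{BRZ}.

\begin{theorem}[Perturbation resilience]\label{th:main}
Let $T_k\colon\HH\to\HH$, $k\ge0$, be nonexpansive, and let $C$ be a nonempty, closed and convex subset of $\bigcap_k\fix T_k$. Let $\{x^k\}$ satisfy \eqref{eq:inexact}, and suppose that for each $i\ge0$ we have $x_i^k\rightharpoonup x_i^\infty\in C$ as $k\to\infty$. Then there is $x^\infty\in C$ such that for all $k\ge i\ge0$,
\begin{equation}\label{eq:key}
 \|x^\infty-x_i^\infty\|\le E_i\qquad\text{and}\qquad\|(x^k-x^\infty)-(x_i^k-x_i^\infty)\|\le2E_i.
\end{equation}
This point has the following properties.
\begin{enumerate}[(i)]
\item We have $x_i^\infty\to x^\infty$ and $x^k\rightharpoonup x^\infty$, and for all $y\in\HH$ and $k\ge i\ge0$,
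\begin{equation}\label{eq:weak}
 |\langle y,x^k-x^\infty\rangle|\le|\langle y,x_i^k-x_i^\infty\rangle|+2\|y\|E_i.
\end{equation}
\item For all $k\ge i\ge0$,
\begin{equation}\label{eq:strong}
 \|x^k-x^\infty\|\le\|x_i^k-x_i^\infty\|+2E_i,
\end{equation}
and if $x_i^k\to x_i^\infty$ for each $i$, then $x^k\to x^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Nonexpansivity gives $\|x^{k+1}-x_i^{k+1}\|\le e_k+\|x^k-x_i^k\|$. Since $x_i^i=x^i$, we have
\begin{equation}\label{eq:shadow}
 \|x^k-x_i^k\|\le E_i\qquad(k\ge i\ge0).
\end{equation}
The sequence $\{x_0^k\}$ is Fej\'er monotone, hence bounded, so $\{x^k\}$ is bounded too. By (F1), some subsequence of $\{x^k\}$ has a weak limit $x^\infty$. Along this subsequence, $x^k-x_i^k\rightharpoonup x^\infty-x_i^\infty$ for every $i$. Thus \eqref{eq:shadow} and (F2) give the first inequality in \eqref{eq:key}, and adding \eqref{eq:shadow} to it gives the second.

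Since $E_i\to0$ and $C$ is closed, the first inequality shows that $x_i^\infty\to x^\infty\in C$. The second yields \eqref{eq:weak} and \eqref{eq:strong} by the Cauchy--Schwarz and triangle inequalities. In these two estimates, take the upper limit as $k\to\infty$ and then let $i\to\infty$. This proves the two assertions about the convergence of $\{x^k\}$.
\end{proof}

\begin{remark}
The factor $2$ cannot be lowered. Take $\HH=\mathbb R$, $T_kx=-|x|$, $C=(-\infty,0]$ and the trajectory $0,1,-1,-1,\ldots$, with $e_0=1$ and $e_k=0$ for $k\ge1$. Then $x_0^k=0$ for all $k$, and $|x^1-x^\infty|=2E_0$.
\end{remark}

\begin{remark}
The proof also gives the extension to a Banach space $X$ noted in \cite[Remark 12]{BRZ}, with $y\in X^*$. Let $x^\infty$ be a weak$^*$ cluster point of $\{x^k\}$ in $X^{**}$, which exists by the Banach--Alaoglu theorem, and use a subnet instead of a subsequence. Closed balls of $X^{**}$ are weak$^*$ closed, so \eqref{eq:key} follows as before. Its first inequality shows that $x^\infty$ is a norm limit of points of $C$, and hence lies in $C$. The rest is unchanged.
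\end{remark}

\begin{corollary}[Error bound]\label{cor:error}
Under the assumptions of Theorem~\ref{th:main}, all the points $x_i^k$, $k\ge i\ge0$, lie in one ball $B(0,R)$. Suppose also that $C=\bigcap_{j\in I}C_j$, where the family $\{C_j\}$ of closed and convex sets is $\kappa$-linearly regular over $B(0,R)$, or merely over some set containing $\{x^k\}$. Then for all $k\ge i\ge0$,
\begin{equation}\label{eq:error}
 \frac{\|x^k-x^\infty\|-E_k}{2\kappa}\le\max_{j\in I}d(x^k,C_j)\le\|x_i^k-x_i^\infty\|+2E_i.
\end{equation}
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{eq:shadow}, since $\{x^k\}$ is bounded. The upper bound follows from \eqref{eq:strong}, since $x^\infty\in C$. For the lower bound, use \eqref{eq:key} with $i=k$ and apply \eqref{eq:ball} to the exact trajectory that starts at $x^k$:
\[
 \|x^k-x^\infty\|-E_k\le\|x^k-x_k^\infty\|\le2d(x^k,C)\le2\kappa\max_{j\in I}d(x^k,C_j).\qedhere
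\]
\end{proof}

This contains \cite[Theorem 17]{BRZ}, whose lower bound subtracts $2E_i$ in place of the smaller quantity $E_k/(2\kappa)$.

\begin{remark}[Superiorization]\label{rem:super}
Let $x^{k+1}=T_k(x^k-\beta_kv^k)$, where the numbers $\beta_k\ge0$ are summable and the vectors $v^k$ are bounded. By nonexpansivity, \eqref{eq:inexact} holds with $e_k=\beta_k\|v^k\|$. With these errors, Theorem~\ref{th:main} and Corollary~\ref{cor:error} give \cite[Corollaries 14 and 18]{BRZ}.
\end{remark}

\section{String averaging projection methods with perturbations}\label{sec:SA2}

It remains to apply Section~\ref{sec:pert} to the operators of Section~\ref{sec:SA}. The only point to check is that the constants of the linear rate do not depend on the restart index.

\begin{theorem}[Perturbed string averaging]\label{th:both}
Let the operators \eqref{eq:SA} satisfy \textup{(A)}, and let $\{x^k\}$ satisfy \eqref{eq:inexact}.
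\begin{enumerate}[(i)]
\item There are points $x_i^\infty,x^\infty\in C$ such that $x_i^k\rightharpoonup x_i^\infty$ for each $i$, $x_i^\infty\to x^\infty$ and $x^k\rightharpoonup x^\infty$. Estimates \eqref{eq:weak} and \eqref{eq:strong} hold.
\item If $\{C_j\}$ is boundedly regular, then all these limits are norm limits.
\item Let $\{C_j\}$ be boundedly linearly regular. Fix $z\in C$ and put $\rho:=\|x^0-z\|+E_0$. Let $\kappa$ be a constant of linear regularity over $B(z,2\rho)$, and let $q\in(0,1)$ satisfy \eqref{eq:q}. Then for all $k\ge i\ge0$,
\begin{equation}
 \frac{\|x^k-x^\infty\|-E_k}{2\kappa}\le\max_{j\in I}d(x^k,C_j)\le\|x^k-x^\infty\|\le2\rho\,q^{k-i-s+1}+2E_i.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For each $i$, the sequence $T_i,T_{i+1},\ldots$ satisfies (A) with the same $\omega$, $m$ and $s$. So Theorem~\ref{th:SA} applies to $\{x_i^k\}_{k\ge i}$, and (i) and (ii) follow from Theorem~\ref{th:main}.

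For (iii), inequality \eqref{eq:shadow} gives $\|x^i-z\|\le\|x_0^i-z\|+E_0\le\rho$. Hence $d(x^i,C)\le\rho$ and $\|P_Cx^i-z\|\le\rho$, so that $B(P_Cx^i,d(x^i,C))\subseteq B(z,2\rho)$. Theorem~\ref{th:SA}(iii) now yields $\|x_i^k-x_i^\infty\|\le2\rho\,q^{k-i-s+1}$, and \eqref{eq:strong} gives the last inequality. The first is part of Corollary~\ref{cor:error}, and the second holds because $x^\infty\in C$.
\end{proof}

Theorem~\ref{th:both} contains \cite[Theorem 19]{BRZ}. By Remark~\ref{rem:super}, it also contains the superiorized version \cite[Corollary 20]{BRZ}.

\end{document}
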